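# Robust Best-arm Identification in Linear Bandits: The Price of the Perturbation Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-confidence identification of the arm of a linear bandit that performs best under its worst perturbation. Let $2H^*\log(1/\delta)$ be the asymptotic lower bound for an instance, $M$ the number of arms or measurements, and $k$ the largest affine dimension of a perturbation set. For mean rewards in $[-1,1]$, we give an algorithm with expected sample complexity
$$(2+\varepsilon)H^*\log(1/\delta)+O_\varepsilon\big(H^*[(k+1)\log M+\log\log (3H^*)]\big),$$
plus a rounding cost that does not depend on the reward parameter. Neither the ambient dimension nor the logarithm of the inverse gap multiplies $H^*$. We prove that the factor $(k+1)\log M$ is necessary for bounded $k$ and for $k^3<M\le e^{k/200}$. These results correct and strengthen the bounds of Wang, Vakili and Bogunovic. For $k=0$, they remove the factor $\log(1/\Delta)$ from the $H^*\log M$ bounds known for ordinary linear and combinatorial bandits.

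## 1 Introduction

A dose or a controller tuned on a simulator is deployed with some error, so it is natural to judge each candidate by its worst perturbation. Wang, Vakili and Bogunovic [1] modelled this as *robust best-arm identification* (RBAI) in a linear bandit. Their main theorem states that an elimination algorithm, Robust RAGE, uses
$$O\big(H_{\rm R}\log(1/\Delta)\,\log(|\mathcal Z|\log(1/\Delta)/\delta)\big)\tag{1}$$
samples, apart from rounding. Here $\mathcal Z$ is the set of measurements, $\Delta$ is the smallest robust gap, and $H_{\rm R}$ is a complexity for which they also state a lower bound.

Two effects are missing from (1). First, a learner can rule out an arm using a mixture of its perturbations, which may be much cheaper to measure than any single one. This replaces $H_{\rm R}$ by a smaller quantity $H^*$. Second, the learner has to find a harmful perturbation. We show that the cost of this search is governed by the affine dimension $k$ of the perturbation sets. This dimension is often small: it is at most two in the insulin experiment of [1].

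**Related Work.** Experimental design for linear best-arm identification goes back to Soare et al. [2]. In the non-robust case, RAGE [3] has a guarantee of the form (1). For combinatorial bandits, Chen et al. [4] obtain
$$O\big(H^*[\log(1/\delta)+\log(1/\Delta)(\log M+\log\log(1/\Delta))]\big)$$
and show that $H^*\log M$ is sometimes necessary. Katz-Samuels et al. [5] replace $H^*\log M$ by a squared Gaussian width, but keep a factor for the number of elimination rounds. Their bound is smaller than ours on some instances, as are the gap-entropy bounds for ordinary unstructured bandits [6]. Maiti et al. [7] study the minimax $\varepsilon$-good version of the linear problem.

The robust problem was studied with worst-case guarantees in [8], and for max-min games with separately sampled leaves in [9, 10]. General methods attain $2H^*\log(1/\delta)$ as $\delta\to0$ [11, 12], so the leading constant alone is not new. The finite-confidence bounds that we know of for general identification problems depend polynomially on the ambient dimension $d$. For $d$ independent arms, the lower-order term is $O(H^*(d^3+d\log(1/\Delta)))$ in [4], and $O(dH^*\log(dH^*))$ in [13] under a regularity assumption.

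We use several existing ideas:

- separating exploration from verification [4, 14];
- learning an allocation through a two-player game [12];
- the low rank of max-min comparisons, used for stopping thresholds in [15];
- capped exponential weights [16];
- soft covering [17].

The closest precursor of our lower bound is the $\Omega(dH^*)$ bound of [4] for a search problem with independent arms.

**Main contributions.** Theorem 2 bounds the sample complexity of RBAI at every confidence level. To our knowledge it is the first such bound in which $k$ takes the place of $d$, and it is new even for $k=0$. Theorem 1 shows that its second term is optimal in the worst case in two regimes. We also show that $H_{\rm R}$ is not a lower bound, and that no algorithm satisfies (1) on all instances. For bounded $k$, Corollary 1 gives (1) with $H^*\le H_{\rm R}$ in place of $H_{\rm R}$ and without the factor $\log(1/\Delta)$.

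## 2 Problem Statement

The learner knows a finite set $\mathcal X\subset\mathbb R^d$ of at least two arms, and a finite nonempty perturbation set $\mathcal Y(x)\subset\mathbb R^d$ for each arm. Write
$$\mathcal Z_x=x-\mathcal Y(x),\qquad \mathcal C_x=\operatorname{conv}\mathcal Z_x,\qquad \mathcal Z=\bigcup_x\mathcal Z_x .$$
As in [1], $\mathcal Z$ spans $\mathbb R^d$. Pulling $z\in\mathcal Z$ returns $z^\top\theta$ plus independent, centered, 1-sub-Gaussian noise. The robust value of $x$ is $v_x(\theta)=\min_{z\in\mathcal Z_x}z^\top\theta$, and the goal is to find its maximizer $x^*$, which we assume is unique. We set
$$M=\max\{|\mathcal X|,|\mathcal Z|\},\qquad k=\max_x\dim\operatorname{aff}\mathcal Y(x).$$

An algorithm is *$\delta$-PAC* if, for every $\theta\in\mathbb R^d$, the probability that it stops and returns an arm that is not the unique maximizer is at most $\delta$. Stopping on a tie therefore counts as an error. Our algorithm meets this requirement, and Theorem 1 holds even if nothing is required at ties. We write $\tau$ for the number of pulls and $C$ for absolute constants.

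### 2.1 Lower Bound

A design is a distribution $\lambda$ on $\mathcal Z$, with matrix $A_\lambda=\sum_z\lambda(z)zz^\top$. Write $\|u\|_A^2=u^\top Au$. For arms $a\ne x$, let $\mathrm{Alt}(a,x)=\{\theta':v_x(\theta')\ge v_a(\theta')\}$ and
$$D_{ax}(\lambda,\theta)=\inf_{\theta'\in \mathrm{Alt}(a,x)}\|\theta-\theta'\|_{A_\lambda},\qquad D_a=\min_{x\ne a}D_{ax}.$$
As infima of continuous concave functions, these are concave and upper semicontinuous in $\lambda$.

**Definition 1 (Instance complexity).** Let $H^*=\big(\max_\lambda D_{x^*}(\lambda,\theta)\big)^{-2}$. A maximizer $\lambda^*$ is called an *oracle design*.

For $N(0,1)$ noise, the standard change-of-measure bound [11, 12] says that every $\delta$-PAC algorithm has
$$\mathbb E\tau\ge 2H^*\log\frac1{2.4\,\delta}.\tag{2}$$
Since $0\in\mathrm{Alt}(a,x)$, we have $H^*\ge1$ whenever all mean rewards lie in $[-1,1]$.

**Proposition 1.** Reading a ratio with zero denominator as $+\infty$,
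$$H^*=\inf_{\lambda:A_\lambda\succ0}\ \max_{z\in\mathcal Z_{x^*}}\ \max_{x\ne x^*}\ \inf_{w\in\mathcal C_x}\frac{\|z-w\|^2_{A_\lambda^{-1}}}{((z-w)^\top\theta)_+^2}.$$
The quantity $H_{\rm R}$ of [1] is the same expression with $w$ restricted to $\mathcal Z_x$, so $H^*\le H_{\rm R}$. For every $\alpha\in(0,1)$ there is an instance with $d=2$, $M=3$, $H^*=1$ and $H_{\rm R}\ge\alpha^{-2}$.

These instances can be solved with $O(\log(2/\delta))$ expected pulls uniformly in $\alpha$, even by a static allocation (Appendix A.1). Hence Theorem 1 of [1] does not hold. Its proof bounds the distance to the nearest alternative from below, where an upper bound is needed.

At moderate confidence, there is also a search cost that (2) does not capture.

**Theorem 1 (Cost of search).** Let the noise be $N(0,1)$, let $\delta\le1/10$, and let $h>0$.

**(a)** Let $k$ exceed an absolute constant, and let $m$ be an integer with $k^3\le m\le e^{k/200}$. There are input sets with two arms, perturbation dimension $k$ and $M=m+1$ with the following property. For every $\delta$-PAC algorithm, some $\theta$ has $H^*\le H_{\rm R}\le h$, robust gap at least $h^{-1/2}$, and
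$$\mathbb P_\theta\big(\tau>hk\log m/320\big)\ge1/2.$$

**(b)** For every integer $n\ge128$ there are input sets with $k=0$ and $M=n+\lceil16\log n\rceil+1$ with the following property. For every $\delta$-PAC algorithm, some $\theta$ has $H^*\le h$ and $\mathbb P_\theta(\tau>h\log n/128)\ge1/2$.

Part (b) adapts a construction of [4] to the present model. For part (a), we draw the perturbations from a Gaussian law and align $\theta$ with one of them. We then show that even a learner who knows the perturbations needs many pulls to distinguish this from a fresh Gaussian parameter, under which the other arm is best. The proofs are in Appendix A.2.

For $m=k^3$, $h=m^2$ and $\delta=1/10$, the bound in Theorem 3 of [1] is $O(h\log^2k)$, including its rounding term. By part (a), no algorithm satisfies that bound for large $k$.

## 3 Algorithms

Fix parameters $\varepsilon\in(0,1/200]$ and $L\ge\log(12M)$. Every call to a subroutine uses fresh pulls, and its guarantee holds conditionally on the past.

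For an unordered pair $e=ax$ of arms, possibly equal, let $U_e$ be the span of all differences of points in $\mathcal Z_a\cup\mathcal Z_x$. Its dimension is at most $r:=2k+1$. Call a matrix $P$ *exact for $e$* if $u^\top P=u^\top$ for all $u\in U_e$.

If $P$ is exact for $ax$, then $(I-P)\zeta\perp U_{ax}$ for every $\zeta$, and translation by such a vector preserves $\mathrm{Alt}(a,x)$. The triangle inequality then gives, for every design $\lambda$,
$$|D_{ax}(\lambda,\theta+\zeta)-D_{ax}(\lambda,\theta)|\le\|P\zeta\|_{A_\lambda}.\tag{3}$$
Put $\beta(p)=\sqrt r+\sqrt{2\log(1/p)}$.

**Lemma 1.** Let $A_\lambda\succ0$ and $N>0$. There is a procedure $\mathrm{Sample}(\lambda,N)$ that makes at most $(1+8\varepsilon)N+3d/\varepsilon^2$ pulls and returns $\hat\theta=\theta+\zeta$ such that:

(a) $\omega=(NA_\lambda)^{1/2}\zeta$ satisfies $\mathbb Ee^{u^\top\omega}\le e^{\|u\|_2^2/2}$ for all $u$.

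(b) For each $a\ne x$ and $p\in(0,1)$, with probability at least $1-p$,
$$\sqrt N\,|D_{ax}(\lambda,\hat\theta)-D_{ax}(\lambda,\theta)|\le\beta(p).$$

### 3.1 Static Allocation for Pairs of Arms

A $G$-optimal design controls every prediction error at a cost proportional to $d$. By (3), we only need the part of the error that is relevant to a given pair. On average over pairs, this costs $r$.

**Lemma 2.** Let $p$ be a distribution on pairs of arms, and let $s>0$. There is a procedure $\mathrm{Explore}(p,s)$ that makes at most $5r/s+3d/\varepsilon^2$ pulls and returns $\hat\theta=\theta+\zeta$. It also returns, for every pair $e$, an exact matrix $P_e$ and numbers $\sigma_e^2(z)>0$, which depend only on $(p,s)$. For every $z\in\mathcal Z$:

(a) $\mathbb E_{e\sim p}\,\sigma_e^2(z)=s$.

(b) For all pairs $e,e'$, both $W=z^\top P_e\zeta$ and $W=z^\top P_e(I-P_{e'})\zeta$ satisfy
$$\mathbb EW^2\le\sigma_e^2(z),\qquad \mathbb E\exp\frac{W^2}{4\sigma_e^2(z)}\le\sqrt2 .$$

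The design maximizes an average of subspace $D$-criteria, and the proof is the classical equivalence-theorem argument [18]. Appendix B proves Lemmas 1 and 2.

### 3.2 Adaptive Allocation Algorithm

Given a guess $T$ for $H^*$, the algorithm shortlists two arms, learns a design for each, and tests them.

**Comparing three arms.** The oracle design separates $x^*$ from every other arm, but it need not separate two suboptimal arms. We therefore compare arms in threes.

Suppose each arm $a$ of a triple $\{a,j,l\}$ of distinct arms is assigned a compact convex set $K_{a;jl}=K_{a;lj}$ that is symmetric about $0$. Let $\phi_{a;jl}(u)=\max_{\xi\in K_{a;jl}}u^\top\xi$, which is a seminorm. Given $\hat\theta$, score each ordered pair $(a,l)$, with third arm $j$, by
$$S(a,l)=\min_{w\in\mathcal C_a,\ w'\in\mathcal C_l}\big\{w^\top\hat\theta+\phi_{j;al}(w-w')\big\}.$$
Take the ordered pair with the smallest of the six scores, breaking ties by a fixed rule. Its first arm is the *loser* of the triple.

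**Lemma 3.** Suppose $(a,l)$ has the smallest score, attained at $(w,w')$. Then there are $x\in\{j,l\}$ and $\xi\in K_{a;jl}$ such that
$$(u-w)^\top(\hat\theta+2\xi)\ge\phi_{j;al}(w-w')\quad\text{for all }u\in\mathcal C_x.\tag{4}$$
Suppose further that $\hat\theta=\theta+\zeta$, that $P_{al}$ and $P_{jl}$ are exact for their pairs, and that $P_{al}(I-P_{jl})\zeta\in K_{j;al}$. Then any such $x,\xi$ satisfy
$$\theta+P_{jl}\zeta+2\xi\in\mathrm{Alt}(a,x).$$

We call $\xi$ a *witness*. It is computed from the data alone. If $x^*$ loses and the noise is typical, the witness must be long in the norm of $A_{\lambda^*}$. Each such loss thus gives information about $\lambda^*$, and the next procedure credits that information against the loss.

**Shortlisting.** If $|\mathcal X|=2$, then $\mathrm{Shortlist}(T)$ returns $\mathcal X$. Otherwise, let $\mathcal M$ be the set of distributions on $\mathcal X\times\mathcal Z$ that give each arm marginal mass at most $1/3$. Let $\mu_0$ be uniform and $G_1=0$. For $t=1,\dots,R=\lceil120L\rceil$:

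1. Let $\mu_t$ maximize $\langle\mu,G_t\rangle-\mathrm{KL}(\mu\|\mu_0)$ over $\mathcal M$. Factor it into marginal and conditional as $\mu_t(a,z)=\pi(a)\rho_a(z)$. Write $\mathbb E_{jl}$ for the average over independent $j,l\sim\pi$.
2. Call Explore with the law of the pair $jl$ and with $s=10^{-5}/T$. Define
$$K_{a;jl}=\Big\{\xi:\ \sum_z\rho_a(z)\sigma_{jl}^2(z)\exp\frac{(z^\top\xi)^2}{4\sigma_{jl}^2(z)}\le2000\sum_z\rho_a(z)\sigma^2_{jl}(z)\Big\}.$$
3. If $a,j,l$ are distinct and $a$ is their loser, set $J_{a;jl}=1$ and let $\xi_{a;jl}$ be a witness. Otherwise set $J_{a;jl}=0$ and $\xi_{a;jl}=0$.
4. Set $G_{t+1}=G_t+g_t$, where $g_t(a,z)=\mathbb E_{jl}\big[8T(z^\top\xi_{a;jl})^2-J_{a;jl}\big]$.

Return the two arms with the largest values of $\max_zG_{R+1}(a,z)$.

**Proposition 2.** If $T\ge H^*$, the shortlist contains $x^*$ with probability at least $1-e^{-L}$.

**Learning a design.** For a candidate $a$ and $x\ne a$, define the loss
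$$\ell_x(\lambda,\vartheta)=\big(1-\sqrt T\,D_{ax}(\lambda,\vartheta)\big)_+\in[0,1].$$
It is convex and lower semicontinuous in $\lambda$. The procedure $\mathrm{Design}(a,T)$ starts with $\lambda_0$ uniform on $\mathcal Z$ and $\pi_1$ uniform on $\mathcal X\setminus\{a\}$. For $t=1,\dots,R=\lceil L/\varepsilon\rceil$:

1. Call Explore twice, with the law of the pair $ax$ for $x\sim\pi_t$ and with $s=\varepsilon^2/T$. Let $\hat\theta_t$ and $\hat\theta_t'$ be the estimates.
2. Let $\lambda_t$ minimize $\sum_x\pi_t(x)\ell_x(\lambda,\hat\theta_t)+\varepsilon\,\mathrm{KL}(\lambda\|\lambda_{t-1})$.
3. Set $b_t(x)=\min\{1,\sqrt{T\langle\lambda_t,\sigma_{ax}^2\rangle}\}$ and $y_t(x)=\frac12\big(\ell_x(\lambda_t,\hat\theta'_t)+b_t(x)\big)$.
4. Set $\pi_{t+1}(x)\propto\pi_t(x)e^{y_t(x)}$.

Return $\bar\lambda=R^{-1}\sum_{t=1}^R\lambda_t$.

The entropy penalty in step 2 pays for fitting $\lambda_t$ to the noise in $\hat\theta_t$. Its total cost is controlled by a telescoping sum, so $\log M$ is paid once and not in every round.

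**Proposition 3.** The design $\bar\lambda$ has full support. If $a=x^*$ and $T\ge H^*$, then $\sqrt T\,D_a(\bar\lambda,\theta)\ge1-76\varepsilon$ with probability at least $1-4e^{-L}$.

**Stopping condition.** Only the final test depends on $\delta$. A screening step ensures that this test is rarely run without succeeding.

> **Algorithm 1.** Let $\beta_0=\beta(\varepsilon^2e^{-2L})$. For stages $i=1,2,\dots$, set
> $$T_i=(1+\varepsilon)^{i-1},\qquad\delta_i=\frac{\delta}{8i^2},\qquad N_i=\frac{T_i(\beta(\delta_i)+2\beta_0)^2}{(1-78\varepsilon)^2}.$$
> For each $a\in\mathrm{Shortlist}(T_i)$:
> 1. Let $\lambda=\mathrm{Design}(a,T_i)$.
> 2. *Screen.* Let $\hat\theta=\mathrm{Sample}(\lambda,T_i\beta_0^2/\varepsilon^2)$. If $\sqrt{T_i}\,D_a(\lambda,\hat\theta)<1-77\varepsilon$, skip step 3.
> 3. *Test.* Let $\hat\theta=\mathrm{Sample}(\lambda,N_i)$. If $\sqrt{N_i}\,D_a(\lambda,\hat\theta)>\beta(\delta_i)$, stop and return $a$.

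Each round of a subroutine involves polynomially many convex programs, which we assume are solved exactly.

**Theorem 2.** Algorithm 1 is $\delta$-PAC for every $\delta\in(0,1)$. With $H=\max\{H^*,1\}$ and $L=\log(12M)$, it satisfies
$$\mathbb E\tau\le(2+C\varepsilon)H\log\frac1\delta+\frac{C}{\varepsilon^4}\big((k+1)H+d\log(2d)\big)\log M+CH\log\log(3H).$$

**Corollary 1.** Take $\varepsilon=1/200$ and $L=\log(12M/\delta)$. With probability at least $1-\delta$, Algorithm 1 returns $x^*$ and
$$\tau\le C\big((k+1)H+d\log(2d)\big)\log(M/\delta)+CH\log\log(3H).$$

Each term of Theorem 2 that contains $H$ has a corresponding lower bound:

- The leading term matches (2) on every instance with $H^*\ge1$. Taking $\varepsilon=(\log(1/\delta))^{-1/5}$ for small $\delta$ gives $\mathbb E\tau/\log(1/\delta)\to2H^*$ under Gaussian noise.
- The term $(k+1)H\log M$ is necessary in the worst case in the regimes of Theorem 1.
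- The term $H\log\log H$ is necessary along a sequence of ordinary two-armed instances [19].

The upper-bound proofs, given in Appendix C, never use the inclusion $\mathcal Z_x\subseteq\mathcal Z$. Both results therefore hold for any finite spanning set $\mathcal Z$ of measurements. With $k=0$, this covers the transductive model of [3] and the combinatorial model of [4].

## 4 Conclusions

Robustness affects the sample complexity in two ways. It enters $H^*$ through the convex hulls of the perturbation sets, and it adds a search cost of at most order $(k+1)H^*\log M$. We have not determined whether the product $k\log M$ is necessary when $k$ is large and $\log M\gg k$, or when $M\le k^3$. We do not claim that the rounding term is optimal. The constants are large, and we have not evaluated the algorithm empirically.

## References

[1] W. Wang, S. Vakili, I. Bogunovic. Robust best-arm identification in linear bandits. arXiv:2311.04731, 2023.

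[2] M. Soare, A. Lazaric, R. Munos. Best-arm identification in linear bandits. NeurIPS, 2014.

[3] T. Fiez, L. Jain, K. Jamieson, L. Ratliff. Sequential experimental design for transductive linear bandits. NeurIPS, 2019.

[4] L. Chen, A. Gupta, J. Li, M. Qiao, R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. COLT, 2017.

[5] J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits. NeurIPS, 2020.

[6] P. M. Aronow, N. Kallus, P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

[7] A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. COLT, 2026.

[8] I. Bogunovic, J. Scarlett, S. Jegelka, V. Cevher. Adversarially robust optimization with Gaussian processes. NeurIPS, 2018.

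[9] A. Garivier, E. Kaufmann, W. Koolen. Maximin action identification: a new bandit framework for games. COLT, 2016.

[10] R. Huang, M. Ajallooeian, C. Szepesvári, M. Müller. Structured best arm identification with fixed confidence. ALT, 2017.

[11] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.

[12] R. Degenne, P. Ménard, X. Shang, M. Valko. Gamification of pure exploration for linear bandits. ICML, 2020.

[13] A. Tuynman, R. Degenne. The batch complexity of bandit pure exploration. arXiv:2502.01425, 2025.

[14] Z. Karnin. Verification based solution for structured MAB problems. NeurIPS, 2016.

[15] E. Kaufmann, W. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. JMLR, 2021.

[16] M. Warmuth, D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. JMLR, 2008.

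[17] T. S. Han, S. Verdú. Approximation theory of output statistics. IEEE Trans. Inf. Theory, 1993.

[18] F. Pukelsheim. *Optimal Design of Experiments*. SIAM, 2006.

[19] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. Ann. Math. Statist., 1964.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.

[22] D. Hsu, S. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. Electron. Commun. Probab., 2012.

## A Lower Bound Proofs

### A.1 Proof of Proposition 1

Mixing $\lambda$ with the uniform design at weight $t$ gives a positive definite matrix that dominates $(1-t)A_\lambda$. So the maximum in Definition 1 equals the supremum over designs with $A_\lambda\succ0$.

The set $\mathrm{Alt}(x^*,x)$ is the union, over $z\in\mathcal Z_{x^*}$, of the cones
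$$Q_z=\{\theta':(z-w)^\top\theta'\le0\text{ for all }w\in\mathcal Z_x\}.$$
The polar cone is $Q_z^\circ=\{c(z-w):c\ge0,\ w\in\mathcal C_x\}$. By conic duality, the $A_\lambda$-distance from $\theta$ to $Q_z$ is $\max\{u^\top\theta:u\in Q_z^\circ,\ \|u\|_{A_\lambda^{-1}}\le1\}$. This gives the formula.

For the example, take $\mathcal Z_{x_1}=\{e_1\}$, $\mathcal Z_{x_2}=\{(1-\alpha)e_1\pm e_2\}$ and $\theta=e_1$. Then
$$v_{x_1}(\theta')-v_{x_2}(\theta')=\alpha\theta'_1+|\theta'_2|.$$
Every alternative has $\theta_1'\le0$, so $D_{x_1}(\lambda,\theta)^2\ge\lambda(e_1)$ and $H^*\le1$. The means lie in $[0,1]$, so $H^*=1$. On the other hand, $\|\alpha e_1\pm e_2\|_{A_\lambda^{-1}}\ge1/\|e_2\|_{A_\lambda}\ge1$, and both gaps equal $\alpha$. Hence $H_{\rm R}\ge\alpha^{-2}$. ∎

To solve this example statically, let $\lambda$ be uniform. In stage $i$, pull each vector $2^i$ times, so that $N=3\cdot2^i$. Return an arm $a$ if $\sqrt N D_a(\lambda,\hat\theta)>\beta(\delta/8i^2)$. The proof of Lemma 1(b) applies, and the strategy is $\delta$-PAC by the argument in Appendix C.4. Once $2^{i/2}>\beta(\delta/8i^2)+\beta(1/4)$, each stage stops with probability at least $3/4$. The expected number of pulls is therefore $O(\log(2/\delta))$.

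### A.2 Proof of Theorem 1

**Part (a): the instance.** Let $\gamma=N(0,I_k/k)$. For large $k$ there are points $g_1,\dots,g_m$ that affinely span $\mathbb R^k$, have $3/4\le\|g_j\|_2^2\le5/4$, and satisfy
$$\Big|\frac1m\#\{j:Q(g_j)>0\}-\gamma(Q>0)\Big|\le\eta:=\frac{Ck}{\sqrt m}\tag{5}$$
for every polynomial $Q$ of degree at most two.

To see this, draw the points independently from $\gamma$. They affinely span almost surely. The norm condition fails with probability at most $2me^{-k/128}=o(1)$, by the chi-squared tail bound. For a class of VC dimension $V$, the expected uniform deviation of empirical frequencies is at most $C\sqrt{V/m}$ [20, Theorem 8.3.23]. Here $V\le\binom{k+2}2$, so Markov's inequality gives (5) with probability at least $1/2$.

Fix such points. In $\mathbb R^{1+k}$, take the arm $0$ with $\mathcal Y(0)=\{0\}$, and the arm $x=(1,0)$ with $\mathcal Y(x)=\{(0,g_j):j\le m\}$. Put $\alpha=4/\sqrt h$ and $\theta(g)=\alpha(1/2,g)$. Then
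$$v_0(\theta(g))=0,\qquad v_x(\theta(g))=\alpha\big(1/2-\max_jg_j^\top g\big).$$

For $g=g_j$, the vector $z_j=(1,-g_j)$ has mean at most $-\alpha/4$. So arm $0$ is best, with gap at least $h^{-1/2}$. Since $\|z_j\|^2_{A_\lambda^{-1}}\le1/\lambda(z_j)$, we have $H_{\rm R}\le16/\alpha^2=h$.

For $g\sim\gamma$, each $g_j^\top g$ is centered Gaussian with variance at most $5/(4k)$. So $x$ is the unique best arm with probability at least $1-me^{-k/10}$.

**Information under the Gaussian prior.** Run the algorithm for exactly $N=\lfloor k\log m/(20\alpha^2)\rfloor$ pulls, padding with pulls of $0$ if it stops early. Let $\mathsf P_g$ be the law under $\theta(g)$ of the transcript, including the random seed. Put $\bar{\mathsf P}=\int \mathsf P_g\,d\gamma(g)$ and $f_g=d\mathsf P_g/d\bar{\mathsf P}$. Let $E$ be the event that the algorithm has not returned arm $0$ within $N$ pulls. The PAC property gives
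$$\bar{\mathsf P}(E)\ge0.9-me^{-k/10}.$$

Consider the joint law $\mathbb P$ of $g\sim\gamma$ and the transcript. Given any history, $g$ is Gaussian with covariance at most $I_k/k$. Each pull therefore contributes at most $\frac12\log(1+5\alpha^2/(4k))$ to the mutual information. By the chain rule,
$$\mathbb E\log f_g\le\frac{5N\alpha^2}{8k}\le\frac{\log m}{32}.$$
The negative part satisfies $\mathbb E(\log f_g)_-\le\mathbb E(1/f_g)=1$. With $B=m^{1/7}$, Markov's inequality applied to $(\log f_g)_+$ gives
$$\mathbb P(f_g>B)\le\frac7{32}+\frac7{\log m}.$$

**Passing to the finite prior.** For every fixed transcript, $\log f_g$ is a polynomial in $g$ of degree at most two. Apply (5) to the sets $\{g:f_g>u\}$ and integrate over $u\in(0,B)$. This gives
$$\frac1m\sum_jf_{g_j}\ge\int\min\{f_g,B\}\,d\gamma(g)-B\eta .$$
The inequality holds for every transcript, so it does not matter that the algorithm knows the $g_j$. Integrating it over $E$ with respect to $\bar{\mathsf P}$ yields
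$$\frac1m\sum_j\mathsf P_{g_j}(E)\ge\bar{\mathsf P}(E)-\mathbb P(f_g>B)-B\eta .$$
Since $m\ge k^3$, we have $B\eta\le Cm^{-1/42}$. The right side is thus at least $0.6$ for large $k$, and some $j$ has $\mathsf P_{g_j}(E)\ge0.6$. Under $\theta(g_j)$, the wrong arm is returned with probability at most $0.1$. Hence $\tau>N$ with probability at least $1/2$.

**Part (b).** Let $q=\lceil16\log n\rceil$. By Hoeffding's inequality and $\binom n2e^{-q/8}<1$, there are $u_1,\dots,u_n\in\{\pm1\}^q$ with pairwise inner products at most $q/2$. In $\mathbb R^{1+q}$, take the arms $(0,u_j/q)$ for $j\le n$, the arm $(1,0)$, and the arms $(1,e_i)$ for $i\le q$. All perturbation sets are $\{0\}$. Let $\alpha=8/\sqrt h$ and $\theta_j=(-b,\alpha u_j)$, with $b$ large.

Let $\lambda$ put mass $1/2$ on $(1,0)$ and mass $1/(2q)$ on each $(1,e_i)$. Then $A_\lambda\succ0$, and
$$\|(\xi_0,\xi)\|_{A_\lambda}^2=\frac1{2q}\sum_{i=1}^q\big(\xi_0^2+(\xi_0+\xi_i)^2\big)\ge\frac{\|\xi\|_2^2}{4q}.$$
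For arm $l\ne j$ to match arm $j$ at $\theta_j+(\xi_0,\xi)$, we need $(u_l-u_j)^\top\xi\ge q\alpha/2$. This forces $\|\xi\|_2\ge\alpha\sqrt q/4$, so the squared distance is at least $\alpha^2/64$. For the arms with first coordinate $1$, the distance tends to infinity with $b$. Hence $H^*\le h$ for large $b$.

Every mean under $\theta_j$ is within $\alpha$ of its value under $(-b,0)$. So for uniform $j$, the first $N=\lfloor\log n/(2\alpha^2)\rfloor$ pulls carry at most $N\alpha^2/2\le\frac14\log n$ nats about $j$. By Fano's inequality, for some $j$ the correct arm is returned within $N$ pulls with probability at most $1/4+\log2/\log n<0.4$. Adding the error probability $0.1$ proves the claim. ∎

## B Proofs for the Static Allocations

For $A\succ0$ and a matrix $B_e$ whose columns form a basis of $U_e$, put
$$P_e=A^{-1}B_e(B_e^\top A^{-1}B_e)^{-1}B_e^\top,$$
with $P_e=0$ if $U_e=\{0\}$. This matrix is exact for $e$ and does not change when $A$ is rescaled. The matrix $\Pi_e=A^{1/2}P_eA^{-1/2}$ is an orthogonal projection of rank at most $r$.

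### B.1 Proof of Lemma 1

We use the following theorem of [21]. If $\Sigma=\sum_iu_iu_i^\top$ with $u_i\in\mathbb R^n$, there are weights $c_i\ge0$, at most $\lceil n/\varepsilon^2\rceil$ of them nonzero, such that
$$\Sigma\preceq\sum_ic_iu_iu_i^\top\preceq\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\Sigma .$$
Apply it to $u_z=\sqrt{\lambda(z)}\,(z,1)\in\mathbb R^{d+1}$. The two diagonal blocks give $\sum_zc_z\lambda(z)zz^\top\succeq A_\lambda$ and $\sum_zc_z\lambda(z)\le1+8\varepsilon$.

Pull each $z$ exactly $\lceil Nc_z\lambda(z)\rceil$ times, and return the least-squares estimate. The number of pulls is as stated, and their Gram matrix satisfies $V\succeq NA_\lambda$. Since $\mathbb Ee^{u^\top\zeta}\le\exp(\|u\|_{V^{-1}}^2/2)$, part (a) follows.

For (b), take $A=NA_\lambda$. By (3), the quantity to be bounded is at most $\|\Pi_{ax}\omega\|_2$. By [22], a vector $\omega$ as in (a) and an orthogonal projection $\Pi$ of rank at most $r$ satisfy
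$$\mathbb P\big(\|\Pi\omega\|_2^2>r+2\sqrt{rt}+2t\big)\le e^{-t}.$$
Take $t=\log(1/p)$. ∎

### B.2 Proof of Lemma 2

Maximize $F(\lambda)=-\mathbb E_{e\sim p}\log\det(B_e^\top A_\lambda^{-1}B_e)$ over designs of the form $\lambda=\frac12\mathrm{unif}+\frac12\nu$, where $\nu$ is any design. Pairs with $U_e=\{0\}$ contribute zero. The partial derivatives of $F$ are
$$F_z=\mathbb E_e\,z^\top P_eA_\lambda^{-1}z=\mathbb E_e\|\Pi_eA_\lambda^{-1/2}z\|_2^2\ge0,$$
and $\sum_z\lambda(z)F_z=\mathbb E_e\operatorname{tr}P_e\le r$. At the maximum, $\nu$ is supported on the maximizers of $F_z$. Hence $\max_zF_z\le2r$.

Call $\mathrm{Sample}(\lambda,N)$ with $N=4r/s$, and put $A=NA_\lambda$. The numbers $\tilde\sigma_e^2(z)=\|\Pi_eA^{-1/2}z\|_2^2$ have $p$-average at most $s/2$. Define
$$\sigma_e^2(z)=\tilde\sigma_e^2(z)+s-\mathbb E_{e'\sim p}\tilde\sigma_{e'}^2(z)>\tilde\sigma_e^2(z).$$
This gives (a).

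The two variables in (b) are $(A^{-1/2}z)^\top\Pi_e\omega$ and $(A^{-1/2}z)^\top\Pi_e(I-\Pi_{e'})\omega$. By Lemma 1(a), both are sub-Gaussian with variance proxy $\sigma^2=\sigma_e^2(z)$. Hence $\mathbb EW^2\le\sigma^2$. With an independent $G\sim N(0,1)$,
$$\mathbb Ee^{W^2/(4\sigma^2)}=\mathbb Ee^{GW/(\sqrt2\sigma)}\le\mathbb Ee^{G^2/4}=\sqrt2 .\qquad∎$$

## C Proof of the Adaptive Sample Complexity

We use four standard facts.

**(F1) Variational inequality.** For distributions $p,q$ on a finite set and any function $f$,
$$\langle p,f\rangle\le\mathrm{KL}(p\|q)+\log\langle q,e^f\rangle.$$

**(F2) Three-point inequality.** Let $f$ be finite, convex and lower semicontinuous on a compact convex set of distributions. Suppose the set contains a distribution $q$ of full support. Then the minimizer $p^+$ of $f+\mathrm{KL}(\cdot\|q)$ has full support, and every feasible $p$ satisfies
$$f(p^+)+\mathrm{KL}(p^+\|q)\le f(p)+\mathrm{KL}(p\|q)-\mathrm{KL}(p\|p^+).$$
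Indeed, along $p^++t(p-p^+)$, the function $f$ rises by at most $t(f(p)-f(p^+))$. If $p^+$ had a zero coordinate, the derivative of the KL term toward $q$ would be $-\infty$, contradicting optimality. Its derivative toward $p$ is therefore $\mathrm{KL}(p\|q)-\mathrm{KL}(p\|p^+)-\mathrm{KL}(p^+\|q)$, and optimality gives the inequality.

**(F3) Martingale Chernoff bounds.** Let $Y_1,\dots,Y_R\in[0,1]$ be adapted, with conditional means $\bar Y_t$. Each of the inequalities
$$\sum_t Y_t\le2\sum_t\bar Y_t+u,\qquad\sum_t\bar Y_t\le2\sum_t Y_t+2u$$
holds with probability at least $1-e^{-u}$. This follows from Markov's inequality and the bounds $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$.

**(F4) Jensen's inequality.** By Lemma 2(a), the weights $p(e)\sigma_e^2(z)/s$ sum to one. So for any reals $W_e$,
$$\exp\frac{\mathbb E_eW_e^2}{4s}\le\mathbb E_e\Big[\frac{\sigma_e^2(z)}s\exp\frac{W_e^2}{4\sigma_e^2(z)}\Big].$$

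### C.1 Proof of Lemma 3

Write $\phi=\phi_{a;jl}$. We claim that for some $x\in\{j,l\}$,
$$u^\top\hat\theta+2\phi(u-w)\ge S(a,l)\quad\text{for all }u\in\mathcal C_x.\tag{6}$$
Otherwise, choose violating points $u_j\in\mathcal C_j$ and $u_l\in\mathcal C_l$. If $\phi(u_j-w)\ge\phi(u_l-w)$, then
$$S(j,l)\le u_j^\top\hat\theta+\phi(u_j-u_l)\le u_j^\top\hat\theta+2\phi(u_j-w)<S(a,l).$$
In the other case, the same argument gives $S(l,j)<S(a,l)$. Both contradict the minimality of $S(a,l)$.

Subtracting $w^\top\hat\theta$ from (6) gives
$$\min_{u\in\mathcal C_x}\ \max_{\xi\in K_{a;jl}}(u-w)^\top(\hat\theta+2\xi)\ge\phi_{j;al}(w-w').$$
Both sets are compact and convex, so the minimax theorem yields (4).

Now put $\zeta^\perp=(I-P_{jl})\zeta$ and
$$\theta'=\theta+P_{jl}\zeta+2\xi=\hat\theta+2\xi-\zeta^\perp.$$
For $u\in\mathcal C_x$ we have $u-w'\in U_{jl}$, so $(u-w')^\top\zeta^\perp=0$. Also $w'-w\in U_{al}$. Hence
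$$(u-w)^\top\zeta^\perp=(w'-w)^\top P_{al}\zeta^\perp\le\phi_{j;al}(w-w').$$
Combined with (4), this gives $(u-w)^\top\theta'\ge0$ for all $u\in\mathcal C_x$. Thus $v_x(\theta')\ge w^\top\theta'\ge v_a(\theta')$. ∎

### C.2 Proof of Proposition 2

Assume $|\mathcal X|\ge3$, so that $\mu_0\in\mathcal M$. By (F2), $\mu_t$ has full support. Since $\mathcal Z$ spans $\mathbb R^d$, each $K_{a;jl}$ is compact. It is also convex and symmetric, and it contains $0$. Let
$$\Phi_t=\max_{\mu\in\mathcal M}\{\langle\mu,G_t\rangle-\mathrm{KL}(\mu\|\mu_0)\},\qquad\Phi_1=0.$$

*Claim 1: At most two arms $a$ have $\max_zG_{R+1}(a,z)\ge-R/60$.*

By (F2), every $\mu\in\mathcal M$ satisfies $\langle\mu,G_t\rangle-\mathrm{KL}(\mu\|\mu_0)\le\Phi_t-\mathrm{KL}(\mu\|\mu_t)$. Adding (F1) gives
$$\Phi_{t+1}\le\Phi_t+\log\langle\mu_t,e^{g_t}\rangle.$$
Write $g_t(a,z)=c\,q(a,z)-\bar J(a)$, where
$$c=32Ts=3.2\cdot10^{-4},\qquad q(a,z)=\frac{\mathbb E_{jl}(z^\top\xi_{a;jl})^2}{4s},\qquad\bar J(a)=\mathbb E_{jl}J_{a;jl}.$$
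By (F4), the inclusion $\xi_{a;jl}\in K_{a;jl}$ and Lemma 2(a),
$$\sum_z\rho_a(z)e^{q(a,z)}\le\frac{2000}s\,\mathbb E_{jl}\sum_z\rho_a(z)\sigma_{jl}^2(z)=2000 .$$
Since $c\le1$, Jensen's inequality gives $\sum_z\rho_a(z)e^{cq(a,z)}\le2000^c$.

Because $\pi\le1/3$, three independent draws from $\pi$ are distinct with probability at least $\frac23\cdot\frac13$. Each distinct triple has exactly one loser, so $\langle\pi,\bar J\rangle\ge2/27$ by symmetry. Using $e^{-y}\le1-y/2$ on $[0,1]$,
$$\log\langle\mu_t,e^{g_t}\rangle\le c\log2000-\frac1{27}\le-\frac1{30}.$$
Thus $\Phi_{R+1}\le-R/30$.

Suppose three arms met the threshold. The uniform distribution on their three maximizing pairs $(a,z)$ lies in $\mathcal M$, and its divergence from $\mu_0$ is less than $2L\le R/60$. This would give $\Phi_{R+1}>-R/30$, a contradiction.

*Claim 2: With probability at least $1-e^{-L}$, $\max_zG_{R+1}(x^*,z)\ge-R/60$.*

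Fix a round and let $a=x^*$. Let $\mathcal B_{jl}$ be the event that
$$P_{al}(I-P_{jl})\zeta\notin K_{j;al}\quad\text{or}\quad P_{aj}(I-P_{jl})\zeta\notin K_{l;aj}.$$
These sets and matrices are fixed before the pulls of the round. Lemma 2(b) and Markov's inequality therefore give $\mathbb P(\mathcal B_{jl})\le2\sqrt2/2000$.

If $J_{a;jl}=1$ and $\mathcal B_{jl}$ does not occur, then Lemma 3 and $T\ge H^*$ give
$$1\le T\|P_{jl}\zeta+2\xi_{a;jl}\|_{A_{\lambda^*}}^2\le2T\|P_{jl}\zeta\|^2_{A_{\lambda^*}}+8T\|\xi_{a;jl}\|^2_{A_{\lambda^*}}.$$
It follows that, on every outcome, $\langle\lambda^*,g_t(a,\cdot)\rangle\ge-Y_t$, where
$$Y_t=\mathbb E_{jl}\min\big\{1,\ 2T\|P_{jl}\zeta\|^2_{A_{\lambda^*}}+\mathbf 1_{\mathcal B_{jl}}\big\}.$$
By Lemma 2, the conditional mean of $Y_t$ is at most $2Ts+2\sqrt2/2000\le1/600$. By (F3), with probability at least $1-e^{-L}$,
$$\sum_tY_t\le R/300+L\le R/60.$$
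On this event $\max_zG_{R+1}(a,z)\ge\langle\lambda^*,G_{R+1}(a,\cdot)\rangle\ge-R/60$.

Together, the two claims place $x^*$ on the shortlist. ∎

### C.3 Proof of Proposition 3

Full support follows from (F2) by induction. Let $a=x^*$ and $T\ge H^*$, so that $\ell_x(\lambda^*,\theta)=0$ for all $x\ne a$. Recall that $L\le\varepsilon R$.

**The weighted loss is small.** Let $F_t(\lambda)=\sum_x\pi_t(x)\ell_x(\lambda,\theta)$, and define $\hat F_t$ in the same way using $\hat\theta_t=\theta+\zeta_t$. With the matrices $P_{ax}$ of round $t$, put
$$q_t(z)=\frac1{4s}\sum_x\pi_t(x)(z^\top P_{ax}\zeta_t)^2,\qquad\Lambda_t=\log\langle\lambda_{t-1},e^{q_t}\rangle .$$
By (3), Jensen's inequality and $Ts=\varepsilon^2$, every design $\lambda$ satisfies
$$|F_t(\lambda)-\hat F_t(\lambda)|\le2\varepsilon\sqrt{\langle\lambda,q_t\rangle}\le\varepsilon\big(1+\langle\lambda,q_t\rangle\big).\tag{7}$$
Apply (7) and (F1), and then (F2) with $f=\hat F_t/\varepsilon$:
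$$\begin{aligned}F_t(\lambda_t)&\le\hat F_t(\lambda_t)+\varepsilon\,\mathrm{KL}(\lambda_t\|\lambda_{t-1})+\varepsilon(1+\Lambda_t)\\&\le\hat F_t(\lambda^*)+\varepsilon\,\mathrm{KL}(\lambda^*\|\lambda_{t-1})-\varepsilon\,\mathrm{KL}(\lambda^*\|\lambda_t)+\varepsilon(1+\Lambda_t).\end{aligned}\tag{8}$$

Conditionally on earlier rounds, Lemma 2 and (F4) give $\mathbb Eq_t(z)\le1/4$ and $\mathbb Ee^{\Lambda_t}\le\sqrt2$. Since $F_t(\lambda^*)=0$, the first inequality in (7) gives $\mathbb E\hat F_t(\lambda^*)\le\varepsilon$. By (F3) and Markov's inequality, with probability at least $1-2e^{-L}$,
$$\sum_t\hat F_t(\lambda^*)\le2\varepsilon R+L,\qquad\sum_t\Lambda_t\le R\log\sqrt2+L .$$
Summing (8) and using $\mathrm{KL}(\lambda^*\|\lambda_0)\le L$, we obtain
$$\sum_tF_t(\lambda_t)\le(4+\log\sqrt2+2\varepsilon)\,\varepsilon R\le5\varepsilon R.\tag{9}$$

**Every individual loss is small.** Let $\bar y_t(x)$ be the mean of $y_t(x)$ given the earlier rounds and $\hat\theta_t$. Under this conditioning $\lambda_t$ is fixed. By (3) and Lemma 2(b), the conditional mean of $\ell_x(\lambda_t,\hat\theta'_t)$ is within $b_t(x)$ of $\ell_x(\lambda_t,\theta)$. Therefore
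$$\tfrac12\ell_x(\lambda_t,\theta)\le\bar y_t(x)\le\tfrac12\ell_x(\lambda_t,\theta)+b_t(x).\tag{10}$$
Lemma 2(a) and Jensen's inequality give $\langle\pi_t,b_t\rangle\le\varepsilon$. By (9), (10) and (F3), outside a further event of probability $e^{-L}$,
$$\sum_t\langle\pi_t,y_t\rangle\le7\varepsilon R+L\le8\varepsilon R.$$
The exponential update then gives, for every $x\ne a$,
$$\sum_ty_t(x)\le\log|\mathcal X|+\sum_t\log\langle\pi_t,e^{y_t}\rangle\le L+2\sum_t\langle\pi_t,y_t\rangle\le17\varepsilon R .$$

Finally, apply the second bound of (F3) with $u=2L$, and take a union bound over $x$. Outside one more event of probability $e^{-L}$, we get $\sum_t\bar y_t(x)\le38\varepsilon R$ for all $x\ne a$. By (10) and convexity, $\ell_x(\bar\lambda,\theta)\le76\varepsilon$ for all $x\ne a$. ∎

### C.4 Proof of Theorem 2 and Corollary 1

**Correctness.** If $a$ is not the unique maximizer, then $\theta\in\mathrm{Alt}(a,x)$ for some $x$, so $D_{ax}(\lambda,\theta)=0$. By Lemma 1(b), a test of $a$ in stage $i$ accepts with probability at most $\delta_i$. The total error probability is at most $\sum_i2\delta_i\le\delta/2$.

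**Tests rarely reject.** By Lemma 1(b) and a union bound over $x$, each screen or test with sample size parameter $N$ satisfies
$$\sqrt N\,|D_a(\lambda,\hat\theta)-D_a(\lambda,\theta)|\le\beta_0\tag{11}$$
with probability at least $1-\varepsilon^2e^{-L}$.

If $\sqrt{T_i}D_a(\lambda,\theta)<1-78\varepsilon$, then (11) for the screen implies that the test is skipped. Otherwise $\sqrt{N_i}D_a(\lambda,\theta)\ge\beta(\delta_i)+2\beta_0$, and (11) for the test implies acceptance. So each candidate produces a rejected test with conditional probability at most $\varepsilon^2$.

**The last stage.** Let $i_0$ be the first stage with $T_i\ge H$. Then $T_{i_0}\le(1+\varepsilon)H$ and $i_0\le C\varepsilon^{-1}\log(3H)$. By Propositions 2 and 3 and by (11), each stage $i\ge i_0$ fails to end the run with conditional probability at most
$$e^{-L}+4e^{-L}+2\varepsilon^2e^{-L}\le6e^{-L}\le1/4 .$$
The last stage $\iota$ therefore satisfies $\mathbb P(\iota\ge i_0+j)\le4^{-j}$. Summing the resulting geometric series gives
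$$\mathbb ET_\iota\le(1+\varepsilon)^2H,\qquad\mathbb E\iota\le i_0+1,\qquad\mathbb E[T_\iota\log(2\iota)]\le CH\log(2i_0).\tag{12}$$

**Cost of the tests.** We have $\sqrt r\le\beta_0$ and $\beta_0^2\le CrL/\varepsilon$. Using $(u+v)^2\le(1+\varepsilon)u^2+2v^2/\varepsilon$,
$$N_i\le T_i\big[(2+C\varepsilon)\log(1/\delta)+C\log(2i)+CrL/\varepsilon^2\big].\tag{13}$$
Since $N_{i+1}\ge(1+\varepsilon)N_i$, we also have $\sum_{i\le\iota}N_i\le2N_\iota/\varepsilon$. Exactly one test accepts, almost surely. So the expected sum of the $N_i$ over all tests performed is at most
$$\mathbb EN_\iota+2\varepsilon^2\sum_i\mathbb P(\iota\ge i)N_i\le(1+4\varepsilon)\,\mathbb EN_\iota .$$
Multiply by the factor $1+8\varepsilon$ from Lemma 1, and apply (12) and (13). Apart from the additive rounding terms, the expected cost of the tests is at most
$$(2+C\varepsilon)H\log(1/\delta)+CH\log\log(3H)+CrLH/\varepsilon^2 .$$

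**Remaining cost.** In stage $i$, the shortlist, the designs, the screens and the rounding of the tests use at most $C\varepsilon^{-3}L(rT_i+d)$ pulls, by Lemmas 1 and 2. By (12), the expected total over all stages is at most
$$C\varepsilon^{-4}L\big(rH+d\log(3H)\big).$$
Since $d\log(3H)\le H+d\log(3d)$ and $r=2k+1$, Theorem 2 follows.

**High-probability bound.** With $L=\log(12M/\delta)$, we have $\mathbb P(\iota>i_0)\le6e^{-L}\le\delta/4$. Take $\varepsilon=1/200$. On the event $\iota\le i_0$, the number of pulls is at most
$$C\sum_{i\le i_0}\big(N_i+L(rT_i+d)\big).$$
By (13) and the bounds on $T_{i_0}$ and $i_0$, this is at most the bound in Corollary 1. Adding the error probability $\delta/2$ completes the proof. ∎
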